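# The Undecidability of Small-Rate Stationarity for the Stochastic Dynamics of Softmax Policy Gradient under Self-Play

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leung, Hu and Leung model softmax policy gradient (PG) under self-play in a symmetric game as a diffusion. They give a checkable condition on the game, and a formula for the learning rate, under which this diffusion has a stationary distribution. We show that no result of this form can cover all the games for which its conclusion holds. It is undecidable whether the diffusion of a given rational game has a stationary distribution on the fully mixed policies for all sufficiently small learning rates. This holds even for games whose Nash equilibrium is unique and fully mixed. Moreover, among the games that are stationary at all small rates, no computable function of the game says how small is small enough. In both results the number of actions is part of the input, and the baseline is any fixed rational constant.

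## KEYWORDS

policy gradient, stochastic dynamics, stationary distribution, undecidability

## 1 INTRODUCTION

A learning agent that samples its actions keeps fluctuating around a mixed equilibrium. The natural notion of convergence for such an agent is therefore convergence of its policy to a stationary distribution.

Recently, Leung, Hu and Leung [16] studied this notion for softmax policy gradient (PG). They replace the PG update by the diffusion with the same mean and covariance. Their Theorem 4.8 states that self-play converges to a stationary distribution if the game is strictly stable and the learning rate is below an explicit quantity $\alpha_0$. Strict stability is a definiteness condition that is easy to check. One would like to weaken it until it is also necessary, and to have a formula for $\alpha_0$ on the resulting class of games.

In this paper, we prove that both goals are impossible for this diffusion. From a Turing machine we compute a game with a unique, fully mixed Nash equilibrium. If the machine halts from every configuration, a stationary distribution exists at every small learning rate. Otherwise, it exists at no small learning rate. Machines with long finite runs give games that need uncomputably small rates.

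The proof has three parts. First, far from the uniform policy, the exponentials of the negated parameters follow fictitious play up to a relative noise of order $\sqrt\alpha$. Second, we build a game in which every path of fictitious play either approaches the equilibrium or starts to simulate the machine, and grows while the machine runs. Third, we deal with the noise, which corrupts the simulation at every scale. The simulation survives for $j$ steps with probability at least exponentially small in $j$. We make those steps take so long that the mean return time is nevertheless infinite.

## 2 RELATED RESEARCH

**Learning Dynamics of Policy Gradient.** We use the model of [16]. For bandits, Baudry *et al.* [3] and Lattimore [15] bound the admissible learning rates in terms of the gaps and the number of arms. The substitution $e^{-y}$ that we use appears in [15] and, for the gradient flow, in Barzdukas *et al.* [2].

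**Recurrence of Stochastic Game Dynamics.** Imhof [13] and Hofbauer and Imhof [11] give criteria for recurrence and transience of the stochastic replicator dynamics. Lotidis *et al.* [17] separate strongly monotone from null-monotone games under noisy regularized learning. These are criteria for particular classes of games. Our existence proof follows the fluid-limit method of queueing theory [8, 20].

**Undecidability in Dynamical Systems.** Blondel *et al.* [5] deduce from Hooper's theorem [12] that stability of saturated linear systems is undecidable. Our Lemma 3.4 is a variant of their construction. Gamarnik [9] proves undecidability of stability for constrained random walks, and Gamarnik and Katz [10] do so for the Skorokhod problem. Andrade *et al.* [1] embed Turing machines in the replicator dynamics and obtain undecidable reachability problems.

These simulations are noiseless, and on compact spaces noise tends to restore computability [6]. In our setting the noise is nondegenerate and is dictated by the payoff matrix. We know of no earlier undecidability result for the stationarity of noisy learning in games.

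## 3 PRELIMINARIES

We write $|x|$ for the maximum norm, $\|V\|$ for the induced matrix norm, $x^+$ for the positive part, and $\mathrm{sp}(x)=\max_kx_k-\min_kx_k$. We write $x\equiv x'$ if $x-x'$ is a multiple of $\mathbf 1$.

### 3.1 Stochastic Dynamics of PG under Self-Play

Let $A$ be the $d\times d$ payoff matrix of a symmetric game. The policy is $\pi_k=e^{y_k}/Z$, where $Z=\sum_ke^{y_k}$. One PG update is $\alpha(A_{IJ}-b)(e_I-\pi)$, with $I$ and $J$ drawn independently from $\pi$. Let $\mu$ and $\Sigma$ be its mean and covariance. The model of [16] is

$$dy=\mu\,dt+\sqrt\Sigma\,dB_t,\qquad \mu_k=\alpha\pi_k\big((A\pi)_k-\pi^\top A\pi\big).\tag{1}$$

A constant baseline can be absorbed in $A$, so we take $b=0$. The sum of the parameters is conserved, and we set it to zero. A *stationary distribution* is an invariant probability of (1) on this hyperplane, or equivalently on the fully mixed policies.

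Our games will have a positive column. For nonconstant $c$, the variable $A_{IJ}(c_I-\pi^\top c)$ then takes both signs, so $\Sigma$ is positive definite on the hyperplane. We use two standard results.

**Lemma 3.1** ([4], [14, Chapter 4]). *Consider a diffusion on Euclidean space with smooth bounded coefficients and positive definite covariance, and any compact set with nonempty interior. An invariant probability exists if and only if the mean hitting time of the set is finite from every point. In that case it is unique, and the law of the process converges to it.*

**Lemma 3.2** (Knight's theorem [19, Section V.1]). *Let $M_1,\dots,M_d$ be continuous local martingales that start at zero and have zero cross-variations. On an extension of the probability space, $M_k=\beta_k(\langle M_k\rangle)$ for independent Brownian motions $\beta_k$.*

### 3.2 Turing Machines and Rectifier Networks

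A *run* of a Turing machine may start in any state, with any contents on the whole infinite tape. The machine is *mortal* if every run is finite, and *immortal* otherwise.

**Lemma 3.3** (Hooper [12]). *Mortality of Turing machines is undecidable.*

**Lemma 3.4.** *From a machine $\mathcal T$ one can compute a rational $r\times r$ matrix $V$ and an integer $L\ge1$ such that the map $F(v)=(Vv)^+$ on $\mathbb R_+^r$ has the following properties.*

*i. Every nonnegative sequence with $v^{t+1}\le F(v^t)$ satisfies $|v^t|\le L|v^0|$.*

*ii. If $\mathcal T$ is mortal, every orbit of $F$ reaches $0$.*

*iii. If $\mathcal T$ has a run of $N$ steps, some orbit has $1\le|v^t|\le L$ for $0\le t\le N$.*

*Proof.* Write a configuration as a state and two stacks. For symbols $\sigma=0,\dots,k-1$, let pushing $\sigma$ be the map $x\mapsto(x+2\sigma+1)/(2k+1)$. The images $J_\sigma$ of $[0,1]$ are disjoint, and infinite stacks are coded by points of $[\frac1{2k},1-\frac1{2k}]$. Give the states disjoint closed intervals in $[0,1]$, and code them by the midpoints.

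The state and the two top symbols select one of finitely many disjoint boxes in $[0,1]^3$. Codes stay a computable distance away from the boundaries of the boxes. On each non-halting box, one step of $\mathcal T$ is an affine map into the cube. Extend these maps to a continuous, rational, piecewise linear self-map $\phi$ of the cube. Take a function $\chi:[0,1]^3\to[0,1]$ of the same kind that is $1$ on non-halting codes and $0$ outside the non-halting boxes.

If $\chi>0$ along a whole orbit of $\phi$, then $\mathcal T$ is immortal. Indeed, decode any $x\in[0,1]$ by popping for as long as it lies in some $J_\sigma$, and then filling with zeros. Decoding commutes with pushes and with all defined pops, so it turns the orbit into an infinite run.

For $(\xi,\gamma)\in[0,1]^3\times[0,1]$, put $u'=\min\{1,2\gamma\}$ and

$$f(1,\xi,\gamma)=\big(u',\ \min\{\phi(\xi),u'\mathbf 1\},\ \min\{(2\gamma-1)^+,\chi(\xi)\}\big).$$

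Extend $f$ homogeneously, and then to all $(u,\xi,\gamma)\in\mathbb R^5_+$ by first capping each coordinate at $u$. If $u=0$ or $\gamma=0$, then $f=0$. An orbit that never vanishes therefore has $\gamma>0$ at every step. This forces $u$ to be constant and $\xi/u$ to follow $\phi$ with $\chi>0$, so $\mathcal T$ is immortal. Conversely, a run of $\mathcal T$ gives an orbit with $u=\gamma=1$.

Each function $u-f_j$ is nonnegative, continuous, homogeneous and piecewise linear. It is thus a maximum of minima of linear forms [18], and is computed by a layered rectifier circuit without biases. Carry $u$ through the layers. Close the circuit into a ring of depth $D$ by feeding $(u-(u-f_j))^+$ to input $j$, and let $V$ be the weight matrix of the ring.

Parts (ii) and (iii) follow from the properties of $f$. In (i), the copies of $u$ and the input neurons never exceed $|v^0|$, so any $L\ge\max\{1,\|V\|\}^D$ works. ∎

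## 4 THE UNDECIDABILITY OF STATIONARITY

In this section, we first state the result. We then relate (1) to fictitious play, construct the game and analyse its deterministic paths. Finally, we prove existence and non-existence of a stationary distribution.

### 4.1 Main Result

**Theorem 4.1.** *From a Turing machine $\mathcal T$ one can compute a rational game $A$, integers $L,r$ and a rational $\alpha_1>0$ with the following properties. The game has a unique Nash equilibrium strategy, which is fully mixed.*

*i. If $\mathcal T$ is mortal, then for every sufficiently small $\alpha$ the dynamics (1) has a unique stationary distribution and converges to it.*

*ii. If $\alpha<\alpha_1$ and $\mathcal T$ has a run of at least $(2L/\sqrt\alpha)^r$ steps, then (1) has no stationary distribution. In particular, if $\mathcal T$ is immortal, there is none for any $\alpha<\alpha_1$.*

Here a Nash equilibrium strategy is a policy that is a best reply to itself. Let $\mathcal S$ be the class of rational games that have a stationary distribution for all sufficiently small $\alpha$.

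**Corollary 4.2.** *Membership in $\mathcal S$ is undecidable. Moreover, there is no total computable map $\alpha_0$ from rational games to positive rationals such that every $A\in\mathcal S$ has a stationary distribution for all $\alpha<\alpha_0(A)$.*

*Proof.* The game of Theorem 4.1 lies in $\mathcal S$ exactly when $\mathcal T$ is mortal, so the first claim follows from Lemma 3.3.

Suppose that $\alpha_0$ exists. Take a rational $\alpha<\min\{\alpha_0(A),\alpha_1\}$, and check by finite search whether $\mathcal T$ has a run of the length in (ii). If it has none, it is mortal. If it has one, then $A\notin\mathcal S$, so it is immortal. This contradicts Lemma 3.3. ∎

### 4.2 Large-Scale Dynamics of PG

**Definition 4.3.** *An $\eta$-path is a continuous, coordinatewise nondecreasing curve $\nu(t)\in\mathbb R^d$ such that $U=A\nu$ satisfies $U_k\ge\max_jU_j-\eta$ on the support of $d\nu_k$, for every $k$. It is complete if $\sum_k\nu_k\to\infty$.*

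We call the $\nu_k$ *counts*, and allow them to start at negative values. The $0$-paths are those of continuous-time fictitious play [7].

Put $w_k=e^{-y_k}$, and change time by $d\tau=\alpha\,dt/Z$. Since $\prod_kw_k=1$, we have

$$\pi_kw_k=1/Z,\qquad \min_kw_k\le1,\qquad 1\le 1/\min_kw_k\le Z\le d|w|^{d-1}.\tag{2}$$

**Lemma 4.4.** *Let $A$ have a positive column, and let $\alpha\le1$, $S\ge\alpha^{-2}$ and $h=\sqrt\alpha S$. Suppose that $A\nu(0)\equiv-w(0)$, and define $d\nu_k=\pi_k\mathbb 1\{w_k\le h\}\,d\tau$. Then*

$$w\equiv-A\nu+M+\mathcal E,\qquad d\langle M_j,M_k\rangle=\delta_{jk}\,\alpha w_kG_k\,d\tau,\qquad G_k=\sum_j\pi_jA_{kj}^2,\tag{3}$$

*where $M$ is a continuous martingale starting at zero. For each $T$ there is a constant $C$, computable from $A$ and $T$, such that*

$$\mathbb E\sup_{\tau\le TS}|\mathcal E|^2\le C\alpha h^2,\qquad \mathbb E\sup_{\tau\le TS}|w|^{2d}\le C(|w(0)|+S)^{2d}.\tag{4}$$

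*As long as $|M+\mathcal E|\le h'$, the curve $\nu$ is an $(h+2h')$-path.*

*Proof.* Let $D=\mathrm{diag}(\sqrt{\pi_kG_k})$ and $x=D^{-1}(\pi\circ A\pi)$, so that $x^\top x\le1$. The covariance of $A_{IJ}e_I$ is $D(\mathrm{Id}-xx^\top)D$. It equals $QQ^\top$ for $Q=D(\mathrm{Id}-\kappa xx^\top)$ and $\kappa=1/(1+\sqrt{1-x^\top x})$. Without changing the law, we may therefore write the noise in (1) as $\alpha(\mathrm{Id}-\pi\mathbf 1^\top)Q\,dB$. Its $k$th entry is

$$\alpha\sqrt{\pi_kG_k}\,dB_k-\alpha\pi_k\sigma_k^\top dB,$$

where $\sigma_k$ has Euclidean norm at most $2\max|A_{ij}|$.

Apply Itô's lemma and (2). In the time $\tau$, the term $\mu_k$ gives $w_k$ the drift $\pi^\top A\pi-(A\pi)_k$, and the first noise term gives $M_k$. The remainder $\mathcal E$ has three parts:

- the second noise term, whose quadratic variation has rate $O(\alpha)$;
- the Itô correction, a drift of size $O(\alpha)$ because $\Sigma_{kk}=O(\alpha^2\pi_k)$;
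- the play omitted from $\nu$, a drift of size $O(\alpha)$ because $\pi_k\le1/h\le\alpha$ when $w_k>h$.

Doob's inequality gives the first bound in (4). The process $w_k$ has bounded drift, and quadratic variation of rate $O(w_k)$. The Burkholder–Davis–Gundy inequality then gives the second bound. In particular $y$ stays bounded while $\tau$ does, so $\tau\to\infty$. The last claim holds because $w\ge0$, and $w_k\le h$ on the support of $d\nu_k$. ∎

### 4.3 Construction of the Game

Take $V,L,r$ from Lemma 3.4, and put

$$K=50L^2,\qquad \omega=\max\{2\|V\|,Kr\},\qquad R=10^4\omega,\qquad g=1+\epsilon/20.$$

From now on, the constants in $O(\cdot)$ are computable from $V$. They do not depend on $\epsilon$, $\eta$ or the number $P$ below. The rational $\epsilon>0$ is chosen small enough for finitely many inequalities involving these constants, so it is computable too.

**Neurons.** We extend the *data* neurons $1,\dots,r$ by a *pump* $0$ and a *gate* $*$. For data neurons $k,k'$, the weights are

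$$W_{kk'}=gV_{kk'},\qquad W_{0k'}=K,\qquad W_{k*}=W_{0*}=-8\omega.$$

All other weights are zero, so $\|W\|\le9\omega$. Let $\rho_*=1/3$, and let $\rho_k=2/3$ for every other neuron.

**Actions.** There are three *clock* actions $i\in\mathbb Z_3$, with counts $n_i$. For each *class* $i\in\mathbb Z_3$ and each neuron $k$ there is a *cell*. A cell consists of two actions, with counts $l_{ik}^+$ and $l_{ik}^-$, and it stores the value $m_{ik}=l_{ik}^+-l_{ik}^-$.

Class 2 alone has $P$ further *padding* cells, with zero weights and $\rho_k=2/3$. For these, $l^\pm$ denotes $P$ times the count. We choose $P$ in Section 4.6.

**Payoffs.** We define $A$ by writing $U=A\nu$ as a linear function of the counts. With $q_i=n_{i-1}-n_{i+1}$, let

$$\begin{aligned}
U_i&=q_i+\epsilon\Big(m_{i0}-\frac{q_i-q_{i-1}}{30}\Big),\\
U_{ik}^+&=U_i+X_{ik}-l_{ik}^+,\qquad U_{ik}^-=U_{i-1}+X_{ik}-l_{ik}^-,\\
X_{ik}&=R(n_{i-1}-\rho_kn_{i+1})+I_{ik},\qquad I_{ik}=-\sum_{k'}W_{kk'}m_{i+1,k'}.
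\end{aligned}\tag{5}$$

Finally, add $2R$ to every entry of $A$. This leaves the $\eta$-paths unchanged. It puts all entries in $[1,4R]$, except the diagonal entries of padding actions.

**State variables.** Define

$$\theta=n_1+n_2+n_3,\qquad a=3\max_iq_i,\qquad H=\max_{i\in\mathbb Z_3}U_i,\qquad c_i=U_i-U_{i-1}.$$

We call $a$ the *amplitude*. For a cell of class $i$, put

$$Y^+=X-(H-U_i),\qquad Y^-=Y^+-c_i,\qquad z^\pm=H-U^\pm=l^\pm-Y^\pm.$$

Every vector $U$ satisfies $U\equiv A\nu$ for some $\nu$. To see this, first read off

$$m_{ik}=c_i-(U_{ik}^+-U_{ik}^-).\tag{6}$$

Next solve the first line of (5), modulo $\mathbf 1$, for $q$ with $\sum_i q_i=0$. This is uniquely possible for small $\epsilon$. Then choose $n$ with these differences, and set $l^\pm=z^\pm+Y^\pm$. In particular $q,m,z$ are Lipschitz functions of $U$ modulo $\mathbf 1$, which we call the *state*.

Call $t$ a *running time* if it lies in the support of $d\theta$. Every $\eta$-path obeys three rules.

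- **(R1)** $l^\pm$ grows only when $l^\pm\le Y^\pm+\eta$.
- **(R2)** At running times, $l^\pm\ge Y^\pm-\eta$ in every cell.
- **(R3)** In class $i$, $l^+$ grows only when $m\le c_i+\eta$, and $l^-$ only when $m\ge c_i-\eta$.

By (R3), a stored value can only move towards $c_i$, however large the weights are. This is what lets us control all initial states.

**The ideal clock.** For $\epsilon=\eta=0$, the clock plays standard rock-paper-scissors with constant amplitude. In *phase* $i$, the entry $q_i$ is maximal and $n_i$ grows by $a$. The *position* $s=(q_i-q_{i-1})/a$ runs from $0$ to $1$, with $c_i=as$ and $c_{i+1}=a(s-1)$. These formulas assign a phase and a position to every state with $a>0$.

For a cell of class $i$, let $\psi$ be the value of $n_{i-1}-\rho_kn_{i+1}$ along the ideal clock with $a=1$. It gains at least $1/3$ in every three phases. Its distance below its running maximum over the whole past is

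$$\zeta=(\rho_k-s)^+\text{ in phase }i-1,\qquad \zeta=0\text{ in phase }i,\qquad \zeta=\rho_ks\text{ in phase }i+1.$$

The cell will be erased in phase $i-1$, compute in phase $i$, and hold its value in phase $i+1$.

### 4.4 Paths of the Game

**Definition 4.5.** *A state with $a>0$ and $|m|\le2a$ is tame if all $z^\pm\le16Ra$. It is regular if all $|z^\pm/(Ra)-\zeta|\le0.01$.*

All the statements below are invariant under scaling.

**Lemma 4.6.** *Let $\eta\le\epsilon$. Consider an $\eta$-path from a tame state with $a=1$, for as long as the increase $\Delta\theta$ of $\theta$ is at most $200$.*

*i. The clock counts are within $O(\epsilon)$ of the ideal ones, $|m|\le2$, and each $l^\pm$ stays bounded. In particular, a complete path reaches $\Delta\theta=200$.*

*ii. At $\Delta\theta=200$ every count has grown, and*

$$|m|\le1.3a,\qquad |z^\pm/(Ra)-\zeta|\le0.006.\tag{7}$$

*iii. If the initial state is regular, then (7) holds whenever $\Delta\theta\ge3$. Moreover, $|z^\pm/R-\zeta|\le0.015$ throughout, with $\zeta$ read from the ideal clock.*

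*Proof.* While $|m|\le3$ and $1/2\le a\le2$, we have $|U_i-q_i|\le4\epsilon$. So $n_i$ grows only if $q_i$ is within $9\epsilon$ of $\max q$. When one index qualifies, the motion is ideal. At most two indices $i,i+1$ can qualify, and then $q_{i+1}-q_i$ grows at unit rate in $\theta$ whichever of them is played.

Each handover thus lasts $O(\epsilon)$, which gives the clock estimate. Hence $|c_i|\le1.1$, and (R3) keeps $|m|\le2$.

It follows that $|Y^\pm-R\psi|\le18\omega+2\le0.002R$. Once $\theta$ has grown, (R1) and (R2) give

$$\Big|\,l^\pm(t)/R-\max\big\{\psi(0)+z^\pm(0)/R,\ \max_{[0,t]}\psi\big\}\Big|\le0.003.$$

Before that, the upper bound on $l^\pm$ still holds, and $l^\pm\ge l^\pm(0)$.

From a tame state, the displayed maximum equals the running maximum $\psi+\zeta$ once $\Delta\theta\ge150$. From a regular state, it is always within $0.01$ of $\psi+\zeta$, and equals it once $\Delta\theta\ge3$. In both cases $l^+$ and $l^-$ have grown by the stated time, so (R3) gives $|m|\le1.1+\eta$. ∎

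**Lemma 4.7.** *Every complete $0$-path either reaches a tame state or has $\inf_t\mathrm{sp}(U(t))=0$.*

*Proof.* Suppose that it is never tame. Then $a\le N:=\max\{|m|/2,\ \max z^\pm/(16R)\}$ at all times. Hence $|c_i|\le1.1N$ and $|Y^\pm-R(1-\rho_k)\theta/3|\le2RN$. Let $N^*$ be the maximum of $N$ on $[t_0,t]$. By (R3) and (R1),

$$|m(t)|\le\max\{|m(t_0)|,\,1.1N^*\},\qquad z^\pm(t)\le\big(z^\pm(t_0)-R\Delta\theta/9\big)^++4RN^*.$$

Thus $N^*\le\frac43N(t_0)$, and $N$ is bounded. If $\theta$ were bounded, (R1) would bound all the counts, so $\theta\to\infty$.

By (R2), every $l^\pm$ then grows after $t_0$. So the terms involving $t_0$ eventually drop out of both estimates, and $\limsup N\le0.55\sup_{t\ge t_0}N$. As $t_0$ is arbitrary, $N\to0$. At running times $z^\pm\ge0$, and therefore $\mathrm{sp}(U)=O(N)$. ∎

These lemmas prove the claim about equilibria in Theorem 4.1. If $\pi$ is a Nash equilibrium strategy, then $(1+t)\pi$ is a complete $0$-path. If $\mathrm{sp}(A\pi)>0$, this path becomes tame and every count grows. Then $\pi$ is fully mixed, which contradicts $\mathrm{sp}(A\pi)>0$. Hence $A\pi\equiv0$, so $q,m,z$ vanish. This forces $n_1=n_2=n_3$ and $l_{ik}^\pm=R(1-\rho_k)n_1$, which determines a fully mixed $\pi$.

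We now show that each phase performs one step of the network. A *checkpoint* is a time at which the ideal clock has position in $[0.15,0.3]$. A class is *$e$-clear* if $|z^+|\le e$ and $|m|\le e$ in all its cells.

**Lemma 4.8.** *In the setting of Lemma 4.6(iii), let $t_0,t_2$ be checkpoints in consecutive phases $i,i+1$. Put $v=m_{i+1}(t_0)$, $v'=m_i(t_2)$ and $a=a(t_0)$.*

*i. The vector $m_{i-1}$ does not change, and class $i+1$ is $O(\eta)$-clear at $t_2$.*

*ii. If class $i$ is $e$-clear at $t_0$, then $v'_*=O(e+\eta)$. If also $|v_*|\le e$, then, up to errors $O(e+\eta)$,*

$$\min\{(Wv)_k^+,\ a/10\}\le v'_k\le(Wv)_k^+\qquad\text{for all }k.$$

*iii. $a(t_2)=a+\epsilon(3v_0'-a/10)+O(\epsilon^2+\eta)$.*

*Proof.* **Step 1: counts are running maxima.** By Lemma 4.6(iii) and (R1), a cell is *idle*, meaning that its counts are constant, while $\zeta\ge0.02$. So class $j$ is idle from position $0.06$ of phase $j+1$ to position $0.31$ of the next phase. On any interval with $\Delta\theta\le1/5$, some class is therefore idle throughout.

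Suppose that all $z^\pm\ge-\eta'$ at the start of such an interval. Let $\Delta_j$ be the largest increase of an $l^\pm$ in class $j$, and let $\Delta=\max_j\Delta_j$. By (R1),

$$\Delta_j\le\eta+\eta'+O(\Delta\theta)+9\omega\Delta_{j+1}+2\epsilon\Delta.$$

One $\Delta_j$ is zero and $\epsilon$ is small, so $\Delta=O(\Delta\theta+\eta+\eta')$.

We may thus move $t_0$ forward to the next running time. This changes only class $i$, and in (ii) it replaces $e$ by $O(e+\eta)$. From then on, (R2) and the bound on $\Delta$ show that every $l^\pm$ changes by $O(\Delta\theta+\eta)$ on every interval, and that $z^\pm\ge-O(\eta)$. Consequently, for $t_0\le t'\le t$,

$$l^\pm(t)=\max\Big\{l^\pm(t'),\ \max_{[t',t]}Y^\pm\Big\}+O(\eta).\tag{8}$$

On $[t_0,t_2]$, class $i-1$ is idle and $n_{i-1}$ is constant. On every subinterval,

$$\Delta c_{i+1}=(1+O(\epsilon))\Delta\theta+O(\eta).\tag{9}$$

Let $t_1$ be the first time after $t_0$ at which $n_{i+1}$ grows. On $[t_0,t_1]$ we have $c_{i+1}\le O(\eta)$, and so $H=U_i+O(\eta)$. Also $c_{i+1}(t_1)=O(\eta)$. By (9), on $[t_1,t_2]$ the count $n_i$ gains only $O(\eta)$, and $H=U_{i+1}+O(\eta)$.

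**Step 2: class $i+1$ is erased.** On $[t_0,t_1]$ its cells have $Y^-=Rn_i+\text{const}+O(\eta)$ and $Y^+=Y^-+c_{i+1}$. Both are nondecreasing up to $O(\eta)$. By (8), $m_{i+1,k}$ lies between $v_k$ and $c_{i+1}$, up to $O(\eta)$.

Before position $\rho_k-0.02$ the cell is idle, so $m_{i+1,k}=v_k$. After position $\rho_k+0.02$ both $Y^\pm$ exceed $l^\pm(t_0)$, so $z^\pm=O(\eta)$ and $m_{i+1,k}=c_{i+1}+O(\eta)$. The class is thus $O(\eta)$-clear at $t_1$.

On $[t_1,t_2]$, up to $O(\eta)$, its $Y^+$ is constant and its $Y^-$ does not exceed $Y^-(t_1)$. This proves (i).

**Step 3: class $i$ computes.** On $[t_1,t_2]$, the inputs $I_{ik}$ are $O(\eta)$ by Step 2, and the term $-R\rho_kn_{i+1}$ outweighs the change in the clock payoffs. So $Y^\pm\le Y^\pm(t_1)+O(\eta)$, and $v'=m_i(t_1)+O(\eta)$.

On $[t_0,t_1]$ we have $Y^+=I_{ik}+\text{const}+O(\eta)$. The gate and the padding cells have $I_{ik}=0$. For the other cells we distinguish three ranges of the position, ignoring errors $O(e+\eta)$.

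- For $s\le0.6$, the data entries of $m_{i+1}$ are unchanged and its gate entry is at most $0$. So $I_{ik}\le I_{ik}(t_0)=-(Wv)_k$.
- For $0.6\le s\le0.7$, the gate entry is $c_{i+1}\le-1/4$. So $I_{ik}\le-2\omega+2\omega=0$.
- From $s=0.7$ until $t_1$, all entries equal $c_{i+1}$, and $I_{ik}$ is a positive multiple of it. So $I_{ik}\le0$, with equality at $t_1$.

Clearness gives $l^+(t_0)=l^-(t_0)=Y^+(t_0)$, up to the same errors. By (8), $l^+$ therefore gains $(Wv)_k^+$. Since $Y^-=Y^+-c_i\le Y^+-a/10$, the count $l^-$ gains at most $((Wv)_k^+-a/10)^+$. This proves (ii).

**Step 4: the amplitude.** At $t_1$ we have $U_{i+1}=U_i+O(\eta)$ and $m_{i+1,0}=O(\eta)$. We also have $q_i-q_{i-1}=a+O(\epsilon)$ and $q_{i+1}-q_i=O(\epsilon)$. Hence (5) gives

$$q_{i+1}(t_1)=q_i(t_1)+\epsilon(v_0'-a/30)+O(\epsilon^2+\eta).$$

Finally, $a=3q_i(t_1)$ and $a(t_2)=3q_{i+1}(t_1)+O(\eta)$. This proves (iii). ∎

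### 4.5 Existence of a Stationary Distribution for Mortal Machines

**Lemma 4.9.** *If $\mathcal T$ is mortal, every complete $0$-path has $\inf_t\mathrm{sp}(U(t))=0$.*

*Proof.* By Lemma 4.7 we may assume that the path becomes tame. By repeated use of Lemma 4.6, it then passes through infinitely many phases in regular states. Choose a checkpoint at position $1/5$ in each.

At the $j$th checkpoint, let $a_j$ be the amplitude, $v^j$ the vector about to be read, and $x^j$ its data part. The vector written in that phase is $v^{j+2}$. By Lemma 4.8, after a few phases the computing class is always $0$-clear, the gate entries vanish, and $v^j\ge0$. From then on,

$$\min\{gF(x^j),\,a_j\mathbf 1/10\}\le x^{j+2}\le gF(x^j),$$

and so $|x^{j+2t}|\le Lg^t|x^j|$ by Lemma 3.4(i).

Put $\lambda_j=|x^j|/a_j$. If $\lambda_j\ge1/K$, then $v_0^{j+2}\ge a_j/10$, and Lemma 4.8(iii) gives $a_{j+2}\ge(1+\epsilon/15)a_j$. Hence, if $\lambda_{j+2},\dots,\lambda_{j+2t-2}$ are all at least $1/K$, then

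$$\lambda_{j+2t}\le2L\lambda_j\Big(\frac{g}{1+\epsilon/15}\Big)^t.$$

Along each parity, $\lambda_j$ therefore falls below $1/K$ at some point, and afterwards stays at most $2L/K$.

Then $|gF(x^j)|\le4L^2a_j/K<a_j/10$, so $x^{j+2}=gF(x^j)$ exactly. By Lemma 3.4(ii) the data eventually vanish, and so does the pump. From then on $a_{j+1}\le(1-\epsilon/20)a_j$. Regular states have $\mathrm{sp}(U)=O(a)$, which completes the proof. ∎

*Proof of Theorem 4.1(i).* There are $T,\eta>0$ with the following property. Every $\eta$-path that starts with $\mathrm{sp}(U)\le1$, and whose total count grows by $T$, has $\mathrm{sp}(U)\le1/4$ at some time. Otherwise, parametrize counterexamples by total count and let $T\to\infty$ and $\eta\to0$. The Arzelà–Ascoli theorem gives a complete $0$-path with $\mathrm{sp}(U)\ge1/4$ throughout, contradicting Lemma 4.9.

Start (1) with $S=|w(0)|\ge\alpha^{-2}$. Let $\sigma$ be the first value of $\tau$ with $|w|\le S/2$, capped at $2TS$. By (3) and (4), $\sup_{\tau\le2TS}|M+\mathcal E|/S\to0$ in probability as $\alpha\to0$, uniformly in the starting point. So, with probability tending to one, $\nu/S$ is an $\eta$-path. Its total count grows by at least $T$, because $\sum_k\nu_k$ grows at rate at least $1-d\alpha$.

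Since $|w|\le\mathrm{sp}(w)+1$, the level $S/2$ is reached with probability tending to one. For small $\alpha$, the Cauchy–Schwarz inequality, (2) and (4) give

$$\mathbb E|w(\sigma)|^d\le\tfrac12S^d,\qquad \mathbb E\int_0^\sigma\frac Z\alpha\,d\tau\le\frac{CS^d}\alpha.$$

The integral is the elapsed time $t$. Repeat this until $|w|\le\alpha^{-2}$, and sum the geometric series. That compact set has finite mean hitting time, so Lemma 3.1 applies. ∎

### 4.6 Non-Existence of a Stationary Distribution for Long Runs

*Proof of Theorem 4.1(ii).* By Lemma 3.4(iii) and the pigeonhole principle, an orbit with norms in $[1,L]$ has two terms within $\sqrt\alpha$ of each other. Repeating the segment between them gives an infinite nonnegative sequence with

$$1\le|v^t|\le L,\qquad |v^{t+1}-F(v^t)|\le\sqrt\alpha.$$

Call the $d_0$ actions outside the padding *main*. Their payoff differences do not depend on the padding counts. The constants $C_1,C_2,p$ below are computable and independent of $P$ and $\alpha$. We choose $P$ after them, and $\alpha_1$ last.

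**Good states.** Put $u_j=\alpha^{-2}g^{3j}$. We call $w$ *$j$-good* if the state $U=-w$ satisfies the following conditions, where $h=\sqrt\alpha\,a$.

- It is regular, it has position in $[0.19,0.26]$ in phase 1, and $a\ge Ku_j$.
- Class 1 is $C_1h$-clear.
- In classes 2 and 3, the data entries are within $C_1h$ of $u_jv^{3j}$, and the gate entry is within $C_1h$ of $0$.

A $0$-good point exists. Take $a=Ku_0$, position $1/5$, the prescribed entries of $m$ with all others zero, and $z^+=Ra\zeta$. Every state is represented by exactly one $w$ with $\prod_kw_k=1$.

We claim that from a $j$-good point the process reaches a $(j+1)$-good point with probability at least $p$. Apply Lemma 4.4 with $S=a$, and consider two stages. The first lasts until the ideal clock has advanced six phases and stands at position $1/5$. The second lasts a further $\tau$-time $a/20$, and so ends at a position in $[0.2,0.25]$.

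In each stage we require the increments of $\mathcal E$ to stay within $h$, and those of the padding coordinates of $M$ to stay within $\alpha^{1/4}a$. Together with the requirements below, this makes $\nu$ an $\epsilon a$-path for small $\alpha$. So Lemma 4.6(iii) applies to the whole game.

**First stage: computing.** We require $|M_k|\le h$ for all main $k$. The main counts then form a $5h$-path of the game without padding, to which we apply Lemma 4.8 six times. The intended data values are at most $2Lu_j\le a/25$, so the cap $a/10$ does not affect them.

Each of the two stored vectors thus advances by three steps of $gF$. At the end, the data and gate entries of classes 2 and 3 are within $C_2h$ of their targets $u_{j+1}v^{3j+3}$ and $0$. Here $C_2$ depends on $C_1$. Let $\delta_{ik}$ be the target minus the entry.

**Second stage: correcting.** Call the $+$ actions of the data and gate cells of classes 2 and 3 *steered*. We require the increment of each steered coordinate of $M$ to stay within $(C_2+1)h$, and to end within $h$ of $\delta_{ik}$. The increments of the other main coordinates must stay within $h$.

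Throughout this stage, $\zeta\ge1/15$ in classes 2 and 3. All their actions are therefore idle and have $w\ge a$. The larger noise in the steered coordinates cannot make them maximal, so the main counts form a $9h$-path over both stages.

By Lemma 4.8(i), class 1 ends $O(h)$-clear. This remains true for the state $-w$, since clearness of class 1 involves no steered coordinate. By (6), the entries of that state are

$$m_{ik}=w_{i-1}-w_i+w_{ik}^+-w_{ik}^-,$$

so the steered cells end within $O(h)$ of their targets. Neither of these two error constants depends on $C_1$, and we take $C_1$ to be twice the larger one.

For small $\alpha$, regularity follows from (7), and the position is in the required range. It remains to check the amplitude. If $a\ge2Ku_j$, the final amplitude is $(1+O(\epsilon))a\ge Ku_{j+1}$. If $a<2Ku_j$, the input of the pump is at least $Ku_j-O(h)\ge a/3$ in each phase. By Lemma 4.8, each phase then multiplies the amplitude by at least $1+\epsilon/10$, so it again ends above $Ku_{j+1}$. The final point is therefore $(j+1)$-good.

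**Probability of the requirements.** Until some requirement fails, Lemma 4.6(iii) gives $|w|\le2Ra$, and each $l^\pm$ grows by $O(a)$. The padding counts are $l^\pm/P$, so together they grow by $O(a)$. Both stages hence last a $\tau$-time $O(a)$, independently of $P$.

For main actions, $1\le G_k\le16R^2$. So each main $\langle M_k\rangle$ grows by at most $Ch^2$ per stage, with $C$ independent of $P$. For a steered action it grows by at least $h^2/20$ over the whole second stage.

Apply Lemma 3.2 at the start of each stage, and prescribe the following behaviour on $[0,Ch^2]$.

- The Brownian motion of a main action that is not being steered stays in $(-h,h)$.
- That of a steered action stays within $(C_2+1)h$ of $0$, and within $h$ of $\delta_{ik}$ from time $h^2/20$ onwards.

By independence and Brownian scaling, the prescription for each stage has conditional probability at least a computable $p_0>0$. By (4) and Doob's inequality, the requirements on $\mathcal E$ and the padding fail first with probability at most $C_P\sqrt\alpha$, where $C_P$ is computable from the whole game. For small $\alpha$, the claim follows with $p=p_0^2/4$.

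**Elapsed time.** In the second stage, all $2P$ padding coordinates are at least $a$. Since $\prod_kw_k=1$, some main coordinate is at most $a^{-2P/d_0}$. By (2), this stage takes a time $t$ of at least

$$\frac{a}{20\alpha}\,a^{2P/d_0}\ge g^{6jP/d_0}.$$

Choose $P$ so that $p\,g^{6P/d_0}>1$. While the requirements hold, $|w|\ge a/3>2$. From a $0$-good point, the mean hitting time of $\{|w|\le2\}$ is thus at least $p^{j+1}g^{6jP/d_0}$ for every $j$. It is infinite, and Lemma 3.1 rules out a stationary distribution.

Every smallness condition on $\alpha$ in this proof is an explicit inequality with computable constants. This gives $\alpha_1$. ∎

## 5 CONCLUSIONS

In this paper, we establish a limit on improving the stationarity theorem of Leung, Hu and Leung. Every decidable sufficient condition for stationarity at small learning rates misses some games that have this property. No computable formula gives a valid learning-rate threshold on all of them. Both obstructions already occur among games with a unique, fully mixed equilibrium.

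Our results concern the diffusion (1), with the number of actions as part of the input. We have not proved the corresponding statements for the discrete-time algorithm, for a fixed number of actions, or for stationarity at one prescribed learning rate. These are natural directions for future work.
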